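\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Hypoexponential characterizations of the exponential distribution:\\ repeated rates and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive linear combination of independent copies of an exponential variable is distributed as a signed mixture of rescaled partial sums. Yanev showed that this identity characterizes the exponential law, among non-negative absolutely continuous laws satisfying Cram\'er's condition, when the coefficients are all distinct or all but one are equal. We study arbitrary multiplicities. If the coefficients take two values, the characterization holds for every non-negative variable that is not almost surely zero, with no moment or smoothness assumption. For any number of values, it holds for almost all coefficients under a single moment condition, whose order depends on the coefficients, and with no moment condition if the values are well separated. Some restriction on the coefficients is necessary: for three or more values, one of them of even multiplicity, we construct coefficients for which the identity has non-exponential solutions with a bounded continuous density that satisfy Cram\'er's condition.
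\end{abstract}

\section{Introduction and main results}

The total duration of a sequence of independent exponential stages has a \emph{hypoexponential distribution}. Its Laplace transform (LT) is rational, and partial fractions turn it into a signed mixture of Erlang distributions. We ask to what extent this representation is peculiar to exponential stages.

Fix $r\ge2$, coefficients $\mu_1>\dots>\mu_r>0$ and positive integer multiplicities $m_1,\dots,m_r$, with sum $N$. Define the numbers $c_{ik}$, which depend only on the multiplicities and the ratios of the coefficients, by
\begin{equation}\label{pf}
\prod_{i=1}^r(1+\mu_it)^{-m_i}=\sum_{i=1}^rP_i\Big(\frac1{1+\mu_it}\Big),
\qquad P_i(x)=\sum_{k=1}^{m_i}c_{ik}x^k .
\end{equation}
Let $X_1,\dots,X_N$ be independent copies of $X\ge0$, and let $S$ be their linear combination in which $\mu_i$ occurs $m_i$ times. Write $\mathcal L$ for the law of a random variable. If $X$ is exponential, then \eqref{pf} gives
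\[
\mathcal L(S)=\sum_{i=1}^r\sum_{k=1}^{m_i}c_{ik}\,\mathcal L\big(\mu_i(X_1+\dots+X_k)\big).
\]
In terms of $\Phi(t)=\E[e^{-tX}]$, this \emph{hypoexponential identity} reads
\begin{equation}\label{id}
\prod_{i=1}^r\Phi^{m_i}(\mu_it)=\sum_{i=1}^rP_i\big(\Phi(\mu_it)\big),\qquad t\ge0 .
\end{equation}

Arnold and Villase\~nor \cite{AV} proved that for $S=X_1+X_2/2$ the only solutions with a density and a finite mean are exponential. Yanev \cite{Y20} treated all cases with $m_1=\dots=m_r=1$, assuming a density and \emph{Cram\'er's condition}, that is, $\E[e^{tX}]<\infty$ for some $t>0$. Rastegar and Roitershtein \cite{RR} allowed distinct coefficients of either sign, assuming that all moments exist and that the coefficients avoid a sequence of polynomial equations. For repeated coefficients, the only result we know is that of Yanev \cite{Y22}. It concerns the exponentially modified Erlang sum $X_1+\dots+X_n+wX_{n+1}$, again under absolute continuity and Cram\'er's condition.

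The hypothesis of the theorem in \cite{Y22} is worded as ``$S$ is hypoexponential'', and what its proof uses is \eqref{id}. The identity is the weaker hypothesis. Indeed, if $S$ has exactly the law that it has for an exponential $X$, then $X$ has all moments and its cumulants are determined by $\kappa_j(S)=\kappa_j(X)\sum m_i\mu_i^j$, so $X$ is exponential for any positive coefficients. We therefore work with \eqref{id}.

\emph{Does the characterization survive arbitrary ties among the coefficients?} This question was raised in \cite{Y20,Y22}. For two distinct coefficients the answer is yes, and no regularity is needed.

\begin{theorem}\label{t1}
Let $n,m\ge1$ be integers, let $w>0$, $w\ne1$, and let $X\ge0$ with $\PP(X=0)<1$. The identity \eqref{id} associated with
\[
S=X_1+\dots+X_n+w(X_{n+1}+\dots+X_{n+m})
\]
holds if and only if $X$ is exponential.
\end{theorem}

For $m=1$ this is the theorem of \cite{Y22} without Cram\'er's condition and without absolute continuity. It also covers the case $w=1/2$, $n$ even, which the argument of \cite{Y22} misses: Lemma~2(ii) there requires $(w/(w-1))^n\ne1$.

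For general $r$, put
\begin{equation}\label{D}
d_i=m_i-P_i'(1),\qquad D(s)=\sum_{i=1}^rd_i\mu_i^s .
\end{equation}
Differentiating \eqref{pf} at $t=0$ gives $D(1)=0$. Let $Z$ be the set of zeros in $[0,\infty)$ of the entire function $D(s)/(s-1)$. By Descartes' rule for exponential sums \cite[Part V, Problem 77]{PS}, if $D\not\equiv0$, then the number of its real zeros, counted with multiplicity, is at most the number of sign changes in $d_1,\dots,d_r$. In that case $Z$ has at most $r-2$ elements.

\begin{theorem}\label{t2}
Let $X\ge0$ with $\PP(X=0)<1$ satisfy \eqref{id}, and put $\alpha=\sup\{s\ge0:\E[X^s]<\infty\}$.
\begin{enumerate}
\item[(i)] Either $\alpha=\infty$ or $\alpha\in Z$.
\item[(ii)] Suppose that $D(j)\neq0$ for all integers $j\ge2$. For any multiplicities, this is true for Lebesgue almost all $(\mu_1,\dots,\mu_r)$. If $\alpha\notin Z$, in particular if $\E[X^s]<\infty$ for one $s$ exceeding all elements of the finite set $Z$, then $X$ is exponential.
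\item[(iii)] If $\mu_i\ge6N\mu_{i+1}$ for all $i<r$, or if all $m_i=1$, then $Z$ is empty and $X$ is exponential.
\end{enumerate}
\end{theorem}

The exceptional coefficients in (ii) cannot all be admitted. Even under the assumptions of \cite{Y20,Y22}, the general answer to the question is negative.

\begin{theorem}\label{t3}
Let $r\ge3$, let $m_1$ be even, and let $m_2,\dots,m_r$ be arbitrary. There are coefficients $\mu_1>\dots>\mu_r>0$ such that, for every sufficiently small $\varepsilon>0$, the identity \eqref{id} has a solution $X>0$ with a bounded continuous density on $(0,\infty)$, which satisfies Cram\'er's condition and has mean $1$ and variance $1+2\varepsilon$. In particular, $X$ is not exponential.
\end{theorem}

Thus, for a list of $r\ge2$ multiplicities containing an even number, the characterization holds for every assignment of distinct positive coefficients if and only if $r=2$. It always holds for $N\le3$, while it fails for some sum $X_1+X_2+\mu_2X_3+\mu_3X_4$.

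Section 2 analyses the case of two coefficients and selects the coefficients for Theorem~\ref{t3}. The theorems are proved in Section~3, and Section~4 records what is left open.

\section{Auxiliary results}

Write
\[
F(x_1,\dots,x_r)=\prod_{i=1}^rx_i^{m_i}-\sum_{i=1}^rP_i(x_i),
\qquad \mathbf x(t)=\big((1+\mu_it)^{-1}\big)_{i=1}^r .
\]
Then $F(\mathbf x(t))=0$ and $d_i=\partial_iF(1,\dots,1)$, and \eqref{id} says that $F(\Phi(\mu_1t),\dots,\Phi(\mu_rt))=0$. From now on we rescale so that $\mu_1=1$. Substituting $z=1+\mu_it$ in \eqref{pf} shows that $c_{ik}$ is the coefficient of $z^{m_i-k}$ in
\begin{equation}\label{A}
A_i(z)=\prod_{j\ne i}\Big(1-\frac{\mu_j}{\mu_i}+\frac{\mu_j}{\mu_i}z\Big)^{-m_j}.
\end{equation}

For positive integers $n,m$ define
\[
T_i(q)=\sum_{j=0}^{n-1}\binom{i+j}{i}(-q)^j,\qquad
U(p,q)=\sum_{i=0}^{m-1}p^iT_i(q),\qquad V(q)=U(1+q,q).
\]
The first lemma is a two-variable form of the Chaundy--Bullard identity; see \cite{KS} for that identity and its history.

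\begin{lemma}\label{l1}
Let $r=2$, $(\mu_1,\mu_2)=(1,w)$ with $0<w<1$, and $(m_1,m_2)=(n,m)$. Then
\[
F(x_1,x_2)=x_1^nx_2^m\,(1-p+q)\,U(p,q),\qquad
p=\frac1{(1-w)x_2},\quad q=\frac{w}{(1-w)x_1}.
\]
\end{lemma}

\begin{proof}
Pascal's rule gives
\[
(1-p+q)U(p,q)=1-(-q)^n\sum_{i<m}\binom{n-1+i}{i}p^i-p^m\sum_{j<n}\binom{m-1+j}{j}(-q)^j .
\]
Multiplying by $x_1^nx_2^m$, we get $x_1^nx_2^m-\tilde P_1(x_1)-\tilde P_2(x_2)$, where the $\tilde P_i$ are polynomials without constant term. This expression vanishes at $\mathbf x(t)$, since $1-p+q=0$ there. Partial fractions are unique, so $\tilde P_i=P_i$.
\end{proof}

\begin{lemma}\label{l2}
Let $p,q>0$. If $n$ is odd, then $U(p,q)>0$. If $n$ is even, then $\partial_qU(p,q)<0$, and $U(p,q)=0$ implies $U(p',q')<0$ whenever $p'\ge p$ and $q'>q$.
\end{lemma}

\begin{proof}
With $T_{-1}=1$, Pascal's rule gives $(1+q)T_i=T_{i-1}-\binom{n-1+i}{i}(-q)^n$. Hence
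\begin{equation}\label{T}
(1+q)^{i+1}T_i(q)=1-(-q)^n\sum_{k=0}^i\binom{n-1+k}{k}(1+q)^k .
\end{equation}
For odd $n$, all $T_i(q)$ are therefore positive.

Let $n$ be even. The derivative $T_i'$ is $-(i+1)$ times the polynomial $T_{i+1}$ formed with the odd number $n-1$ in place of $n$. So $\partial_qU<0$. The right side of \eqref{T} decreases in $i$, so for fixed $q$ there is $i_0$ with $T_i(q)\ge0$ for $i<i_0$ and $T_i(q)<0$ for $i\ge i_0$. Consequently $p^{-i_0}U(p,q)$ is non-increasing in $p$. If $U(p,q)=0$, we get $U(p',q')<U(p',q)\le0$.
\end{proof}

The remaining two lemmas are needed only for Theorem~\ref{t3}. The positivity of the sine transform in the next proof is the three-dimensional case of Askey's criterion for radial positive definite functions \cite{As}.

\begin{lemma}\label{l3}
Let $n$ be even. There is $q_0>0$ such that $V(q_0)=0$, $V'(q_0)<0$, and $V$ has no other zero in the half-plane $\re q\ge q_0$.
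\end{lemma}

\begin{proof}
Summing \eqref{T} over $i<m$, we obtain
\[
(1+q)V(q)=m-W(q),\qquad W(q)=q^n\sum_{k<m}(m-k)\binom{n-1+k}{k}(1+q)^k .
\]
The polynomial $W$ has non-negative coefficients and $W(0)=0$. So $V$ has exactly one positive zero $q_0$, and $V'(q_0)<0$. Now let $q$ be non-real, with $a=\re q\ge q_0$.

If $n=2$, then $T_i(q)=1-(i+1)q$, and
\[
(1+q)^{-m}V(q)=2\sum_{j=1}^m(1+q)^{-j}-m .
\]
This vanishes at $q_0$, and $|1+q|>1+q_0$. Hence $V(q)\ne0$.

Let $n\ge4$. For integers $\nu\ge1$ put
\[
\psi_\nu(s)=e^{-s}\sum_{j=1}^m\binom{\nu-1+m-j}{m-j}\frac{s^{j-1}}{(j-1)!},
\qquad \Lambda(q)=\int_0^\infty e^{-qs}s\psi_n(s)\,ds .
\]
Termwise integration gives $W(q)=q^n(1+q)^{m+1}\Lambda(q)$. Since $-\psi_\nu'=\psi_{\nu-1}$ for $\nu\ge2$, we have $\psi_n(s)=\frac12\int_s^\infty(\tau-s)^2\psi_{n-3}(\tau)\,d\tau$. For $\kappa>0$ and $u=\kappa\tau$,
\[
\int_0^\tau s(\tau-s)^2\sin(\kappa s)\,ds=2\kappa^{-4}(2u+u\cos u-3\sin u)\ge0,
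\]
because $u-3\sin u/(2+\cos u)$ has derivative $(1-\cos u)^2/(2+\cos u)^2$. It follows that $\sigma(\kappa)=\int_0^\infty s\psi_n(s)\sin(\kappa s)\,ds\ge0$. Parseval's formula for the sine transform yields
\[
\Lambda(q)=\frac2\pi\int_0^\infty\frac{\kappa\,\sigma(\kappa)}{q^2+\kappa^2}\,d\kappa .
\]
Moreover,
\[
|q|^2\re\frac q{q^2+\kappa^2}=\frac{a|q|^2(|q|^2+\kappa^2)}{|q^2+\kappa^2|^2}
\ge\frac{a|q|^2}{|q|^2+\kappa^2}\ge\frac{a^3}{a^2+\kappa^2}.
\]
Thus $|q^3\Lambda(q)|\ge a^3\Lambda(a)$, and so $|W(q)|>W(a)\ge m$. Again $V(q)\ne0$.
\end{proof}

For $0<a<1$ and an angle $0<\beta<\pi/2$, consider the sector
\[
\Omega(a)=\{t\ne-a:\ |\arg(t+a)|<\pi/2+\beta\}.
\]
It satisfies $\mu\Omega(a)=\Omega(\mu a)\subset\Omega(a)$ for $0<\mu\le1$, and its closure does not contain $-1$. Introduce also the rational functions
\[
K_i(t)=\mu_i\Big(\frac{1+t}{1+\mu_it}\Big)^2\partial_iF(\mathbf x(t)),
\qquad K_i(0)=\mu_id_i,\quad K_i(\infty)=-c_{i1}/\mu_i .
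\]

\begin{lemma}\label{l4}
Let $r\ge3$ and let $m_1$ be even. There are $w\in(0,1)$, integers $k_1=0$ and $1=k_2<k_3<\dots<k_r$, numbers $0<\eta<a_0<1$ and an angle $\beta$, such that the following hold for $\mu_i=w^{k_i}$.
\begin{enumerate}
\item[(a)] $D(2)=0$, $D(j)\ne0$ for $j\ge3$, and $d_1>0$.
\item[(b)] The only zero of $K_1$ in $\overline{\Omega(a_0)}$ is $-\eta$. Also $K_1'(-\eta)>0$ and $\partial_1^2F(\mathbf x(-\eta))<0$.
\item[(c)] $K_i>0$ on $[-\eta,0]$ for $i\ge3$.
\item[(d)] $\sum_{i\ge3}|K_i(\infty)|/\mu_i<(1-w)|K_1(\infty)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=m_1$, $m=m_2$ and $w_0=q_0/(1+q_0)$, with $q_0$ from Lemma~\ref{l3}. Take $k_i=(i-2)\ell$ for $i\ge3$ and let $\ell\to\infty$. The following estimates are uniform for $w$ near $w_0$. By \eqref{A}, the polynomials $P_1,P_2$ converge to those of Lemma~\ref{l1}. For $i\ge3$ we have $A_i(z)=O(\mu_i^{n+m})$ on $|z|\le1/2$. Since $n+m\ge3$, Cauchy's estimates give
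\begin{equation}\label{small}
c_{ik}=O(\mu_i^3),\qquad d_i\to m_i\qquad(i\ge3).
\end{equation}
Using Lemma~\ref{l1} to compute the limit of $d_1$, we find
\[
D(2)=D(2)-wD(1)=(1-w)d_1+\sum_{i\ge3}d_i\mu_i(\mu_i-w)\longrightarrow-wV\Big(\frac w{1-w}\Big).
\]
The limit changes sign at $w_0$. So for large $\ell$ we can choose $w=w_\ell\to w_0$ with $D(2)=0$. The sequence $d_1,\dots,d_r$ has at most two sign changes by \eqref{small}, and $D(1)=D(2)=0$. Descartes' rule now shows that $d_1>0>d_2$ and that $D$ has no further real zero. This proves (a).

For the two coefficients $1,w_0$ alone, the function $K_1$ equals
\[
K^0(t)=-(1+t)^{1-n}(1+w_0t)^{-m}\,qV(q),\qquad q=q_0(1+t).
\]
By Lemma~\ref{l3}, its only zero in $\re t\ge0$ is $0$, and $(K^0)'(0)>0$. Its value at infinity is minus the coefficient of $z^{n-1}$ in $(1-w_0+w_0z)^{-m}$, which is not zero. As $K^0$ has finitely many zeros, we can fix $a_0$ and $\beta$ so that $0$ is its only zero in $\overline{\Omega(a_0)}$. On this set
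\[
K_1(t)=n(1+t)^{1-n}\prod_{i\ge2}(1+\mu_it)^{-m_i}-P_1'\Big(\frac1{1+t}\Big)
\]
converges uniformly to $K^0$. Indeed, the convergence is locally uniform, and the first term tends to zero at infinity uniformly in $\ell$. By Rouch\'e's theorem, for large $\ell$ the function $K_1$ has exactly one zero in $\overline{\Omega(a_0)}$. This zero is simple, is real by symmetry, and tends to $0$. Since $K_1'>0$ on a fixed interval around $0$ and $K_1(0)=d_1>0$, the zero is negative. Call it $-\eta$.

By Lemmas~\ref{l1} and~\ref{l2},
\[
\partial_1^2F(\mathbf x(-\eta))\to2q_0^2\,\partial_qU(1+q_0,q_0)<0,
\]
which completes (b). For $i\ge3$, \eqref{small} gives $\partial_iF(\mathbf x(t))\to m_i$ uniformly on $[-\eta,0]$, and $K_i(\infty)/\mu_i=O(\mu_i)$. Hence (c) and (d) hold for large $\ell$.
\end{proof}

\section{Proofs of the theorems}

\subsection*{Proof of Theorem \ref{t1}}

Exponential variables satisfy \eqref{id} by \eqref{pf}. For the converse, we may assume $w<1$, after rescaling and interchanging the two groups if necessary. By Lemma~\ref{l1},
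\[
(1-p(t)+q(t))\,U(p(t),q(t))=0,\qquad
p(t)=\frac1{(1-w)\Phi(wt)},\quad q(t)=\frac w{(1-w)\Phi(t)} .
\]
Both $p$ and $q$ are strictly increasing. By Lemma~\ref{l2}, the second factor vanishes for at most one $t$. By continuity, the first factor vanishes for all $t$. For $\theta=1/\Phi-1$ this means $\theta(wt)=w\theta(t)$. Hence, for $t>0$,
\[
\frac{\theta(t)}t=\lim_{j\to\infty}\frac{\theta(w^jt)}{w^jt}=\E[X]\in(0,\infty].
\]
So the mean is finite and $\Phi(t)=(1+t\,\E[X])^{-1}$. \qed

\subsection*{Proof of Theorem \ref{t2}}

The idea that the real zeros of an exponential sum control such an equation comes from Linnik's theory of identically distributed linear forms \cite[Chapter 2]{KLR}. The comparison of moments in (ii) follows \cite{Y20,RR}.

(i) Expanding $F$ at $(1,\dots,1)$, we write \eqref{id} as
\begin{equation}\label{lin}
L(t):=\sum_{i=1}^rd_i\big(\Phi(\mu_it)-1\big)=Q\big(\Phi(\mu_1t)-1,\dots,\Phi(\mu_rt)-1\big),
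\end{equation}
where $Q$ is a polynomial without constant or linear terms.

We first show that $D(0)\ne0$ implies $\alpha>0$. The function $g=1-\Phi$ is increasing, and $L(t)=O(g(t)^2)$. Integration against $dt/t$ gives, uniformly in $0<\delta<T$,
\[
|D(0)|\int_\delta^Tg(t)\frac{dt}t\le Cg(T)+Cg(T)\int_\delta^Tg(t)\frac{dt}t .
\]
Thus $J(T)=\int_0^Tg(t)\,dt/t$ is finite, and there is $c>0$ with $cJ(T)\le g(T)=TJ'(T)$ for all small $T$. So $T^{-c}J(T)$ is non-decreasing near $0$, and $g(T)\le J(eT)=O(T^c)$. Since $(1-e^{-1})\PP(X>1/T)\le g(T)$, we get $\alpha\ge c>0$.

Now let $0<\alpha<\infty$ and put $M(s)=\E[X^s]$. For $0<\re s<\min(\alpha,1)$,
\begin{equation}\label{mellin}
\Gamma(-s)M(s)D(s)=\int_0^\infty L(t)\,t^{-s-1}\,dt .
\end{equation}
Choose a non-integer $\gamma\in(0,\alpha)$ with $\gamma':=\gamma+\min(\gamma,1)>\alpha$. As $t\downarrow0$, the function $\Phi(t)-1$ is a polynomial without constant term, plus $O(t^\gamma)$. By \eqref{lin},
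\[
L(t)=\sum_{2\le j<\gamma'}b_jt^j+O(t^{\gamma'})
\]
for some constants $b_j$. Also $L$ is bounded. So the right side of \eqref{mellin} continues meromorphically to $0<\re s<\gamma'$, with at most simple poles at the integers $j\ge2$. In this strip, $(s-1)\Gamma(-s)=\Gamma(2-s)/s$ has poles at all these integers and has no zeros. Hence $M(s)D(s)/(s-1)$ continues holomorphically to the strip. If $\alpha\notin Z$, then $M$ is regular at $\alpha$. This contradicts Landau's theorem, according to which the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{W}. Here the measure is the law of $\log X$ on $\{X>1\}$.

(ii) By (i), all moments are finite. Rescale $X$ to have mean $1$. Suppose that $j\ge2$ is the first order at which its moments differ from those of the unit exponential law. Then $\Phi(t)=(1+t)^{-1}+ct^j+o(t^j)$ with $c\ne0$, and
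\[
0=F(\Phi(\mu_1t),\dots,\Phi(\mu_rt))-F(\mathbf x(t))=cD(j)t^j+o(t^j).
\]
This is a contradiction. The exponential law is determined by its moments, so $X$ is exponential.

By \eqref{A}, each $D(j)$ is a rational function of the coefficients. For $j\ge2$ it is not identically zero, because $Z$ is empty for the well separated coefficients treated next. So it vanishes only on a null set.

(iii) By (ii), it suffices to show that $Z$ is empty. Suppose that consecutive coefficients have ratio at least $6N$. Fix $i\ge2$ and write $A_i(z)=\sum a_kz^k$. A factor $(1-\rho+\rho z)^{-1}$ of $A_i$ is majorized coefficientwise by $(|1-\rho|-\rho z)^{-1}$. At $z=1-1/N$, the majorant is at most $1/5$ if $\rho\ge6N$, and at most $(1-1/(3N))^{-1}$ if $\rho\le1/(6N)$. There is at least one factor of the first kind. Therefore
\[
\sum_{k<m_i}|a_k|\le\Big(1-\frac1N\Big)^{1-N}\cdot\frac15\Big(1-\frac1{3N}\Big)^{-N}\le\frac{3e}{10}<1 .
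\]
So $d_i=m_i-\sum_{k<m_i}(m_i-k)a_k>0$ for all $i\ge2$. By Descartes' rule, $1$ is the only real zero of $D$, and it is simple.

If all $m_i=1$, let $Y_i=\mu_iE_i$, where the $E_i$ are independent unit exponential variables. By \eqref{pf},
\[
\Gamma(s+1)D(s)=\E\Big[\sum Y_i^s-\Big(\sum Y_i\Big)^s\Big],\qquad s\ge0 .
\]
This is positive for $s<1$ and negative for $s>1$. Its derivative at $s=1$ is $\E\sum_iY_i\log(Y_i/\sum_jY_j)<0$. Again $Z$ is empty. \qed

\subsection*{Proof of Theorem \ref{t3}}

Fix the data of Lemma~\ref{l4}. We construct a small holomorphic perturbation of $(1+t)^{-1}$ that solves \eqref{id}, and then show that its inverse Laplace transform is positive. Constants below do not depend on $\varepsilon$.

\medskip\noindent\emph{Step 1. A change of variables.}
We look for $\Phi(t)=(1+t+ty(t))^{-1}$. Put
\[
H(t;y_1,\dots,y_r)=-\frac{(1+t)^2}{t}\,
F\Big(\frac1{1+\mu_1t(1+y_1)},\dots,\frac1{1+\mu_rt(1+y_r)}\Big).
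\]
Then \eqref{id} becomes
\begin{equation}\label{H}
H\big(t;y(t),y(\mu_2t),\dots,y(\mu_rt)\big)=0 .
\end{equation}
Since $F$ vanishes at $(1,\dots,1)$ and at $(0,\dots,0)$, the function $H$ is holomorphic near $(t;0,\dots,0)$ for every $t\in\overline{\Omega(a_0)}\cup\{\infty\}$. By \eqref{pf} and the chain rule,
\[
H(t;c,\dots,c)=0,\qquad \partial_{y_i}H(t;0,\dots,0)=K_i(t),\qquad\sum_{i=1}^r K_i=0 .
\]
Let $E$ be a compact subset of $\overline{\Omega(a_0)}\cup\{\infty\}$ not containing $-\eta$. By (b) and (d), $K_1\ne0$ on $E$. The implicit function theorem therefore applies uniformly on $E$: for small $y_2,\dots,y_r$, the equation $H=0$ has a unique small root $y_1=\Theta(t;y_2,\dots,y_r)$. The function $\Theta$ is holomorphic, and $\Theta(t;c,\dots,c)=c$. For $t\in E$ and small $y$, equation \eqref{H} is equivalent to
\begin{equation}\label{rec}
y(t)=\Theta\big(t;y(\mu_2t),\dots,y(\mu_rt)\big).
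\end{equation}
Fix $a',a$ with $\eta<a'<a<\min(a_0,\eta/w)$, and put $\Omega_0=\Omega(wa)$. Then $-\eta\notin\overline{\Omega_0}$.

\medskip\noindent\emph{Step 2. A solution near the origin.}
For small $\rho>0$, let $\mathcal A$ be the Banach space of series $z(t)=\sum_{j\ge2}z_jt^j$ with norm $\sum|z_j|\rho^j$. Substitute $y=-\varepsilon t+z$ into the left side of \eqref{H}. The constant term of the result is zero, and its coefficient of $t$ is $-\varepsilon D(2)=0$. So we obtain a holomorphic map from a neighbourhood of $(0,0)$ in $\mathbb C\times\mathcal A$ into $\mathcal A$.

Its derivative in $z$ at $(0,0)$ is $z\mapsto\sum K_i(t)z(\mu_it)$. This differs by an operator of norm $O(\rho)$ from the diagonal operator $t^j\mapsto D(j+1)t^j$, $j\ge2$. By (a), the numbers $D(j+1)$ are non-zero and tend to $d_1>0$. Hence the derivative is invertible for small $\rho$. The implicit function theorem gives a solution of \eqref{H} of the form
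\begin{equation}\label{loc}
y(t)=-\varepsilon t+O(\varepsilon t^2),\qquad |t|<\rho .
\end{equation}
It is holomorphic in $(t,\varepsilon)$ and, by uniqueness, real for real arguments.

\medskip\noindent\emph{Step 3. Continuation to $\Omega_0$.}
At $(\infty;0,\dots,0)$ we have $\partial_{y_i}\Theta=-K_i(\infty)/K_1(\infty)$. By (d), there are $R,\delta>0$ and $\kappa_3,\dots,\kappa_r>0$ such that
\begin{equation}\label{contr}
\sum_{i\ge3}\frac{\kappa_i}{\mu_i}\le1-w,\qquad
|\Theta(t;y_2,\dots,y_r)-y_2|\le\sum_{i\ge3}\kappa_i|y_i-y_2|
\end{equation}
whenever $t\in\Omega_0$, $|t|\ge R$ and all $|y_i|<\delta$.

As long as $y$ stays small, \eqref{rec} extends it from $\Omega_0\cap\{|t|<R'\}$ to $\Omega_0\cap\{|t|<R'/w\}$. For small $\varepsilon$, finitely many steps extend $y$ to $\Omega_0\cap\{|t|<R\}$, with $|y|\le C_0|\varepsilon|$. On this set $\Delta(t)=y(t)-y(wt)$ satisfies
\begin{equation}\label{Delta}
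|t\Delta(t)|\le C_1|\varepsilon|,\qquad C_1=2C_0R .
\end{equation}
This bound persists at every later step. Indeed, for $|t|\ge R$, \eqref{contr} gives
\[
|t\Delta(t)|\le\sum_{i\ge3}\kappa_i\sum_{j=1}^{k_i-1}|t\Delta(w^jt)|
\le C_1|\varepsilon|\sum_{i\ge3}\frac{\kappa_i}{(1-w)\mu_i}\le C_1|\varepsilon| .
\]
Summing \eqref{Delta} along $t,wt,w^2t,\dots$ until the modulus drops below $R$, we get
\[
|y(t)|\le C_0|\varepsilon|+\frac{C_1|\varepsilon|}{R(1-w)} .
\]
For small $\varepsilon$ this is less than $\delta$, so the extension never stops. Thus $y$ solves \eqref{H} on $\Omega_0$, is holomorphic in $(t,\varepsilon)$, and is $O(\varepsilon)$ uniformly in $t$.

\medskip\noindent\emph{Step 4. The singularity near $-\eta$.}
Let a dot denote the derivative in $\varepsilon$ at $\varepsilon=0$. Differentiating \eqref{H} and using $\sum K_i=0$, we obtain
\[
K_1(t)\dot\Delta(t)=\sum_{i\ge3}K_i(t)\sum_{j=1}^{k_i-1}\dot\Delta(w^jt),\qquad t\in\Omega_0 .
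\]
By \eqref{loc}, $\dot\Delta(t)>0$ for small negative $t$. By (b) and (c), the functions $K_1,K_3,\dots,K_r$ are positive on $(-wa,0)$. The recursion therefore shows that $\dot\Delta>0$ on this whole interval.

For $t\in\Omega(a)$ the points $\mu_2t,\dots,\mu_rt$ lie in $\Omega_0$, so we may define
\[
h(t,Y,\varepsilon)=H\big(t;Y,y(\mu_2t),\dots,y(\mu_rt)\big).
\]
We have $h(t,0,0)=0$ and $h_Y(t,0,0)=K_1(t)$. At the point $(-\eta,0,0)$,
\begin{equation}\label{signs}
h_{YY}=\frac{\eta\,\partial_1^2F(\mathbf x(-\eta))}{(1-\eta)^2}<0,\qquad
h_\varepsilon=-\sum_{i\ge3}K_i(-\eta)\sum_{j=1}^{k_i-1}\dot\Delta(-w^j\eta)<0 .
\end{equation}
Near this point the Weierstrass preparation theorem gives
\[
h=G(t,Y,\varepsilon)\big[(Y-u(t,\varepsilon))^2-g(t,\varepsilon)\big].
\]
Here $G,u,g$ are holomorphic and real for real arguments, $u(-\eta,0)=g(-\eta,0)=0$, and $G(-\eta,0,0)<0$. Setting $Y=\varepsilon=0$ in $h$ and $h_Y$ shows that $g(t,0)=u(t,0)^2$ and that $u(\cdot,0)$ has a simple zero at $-\eta$. By \eqref{signs}, $g_\varepsilon(-\eta,0)=-h_\varepsilon/G<0$.

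Fix a small closed disc $B=\{|t+\eta|\le b\}\subset\Omega(a')$, with $b<\eta$, on which this factorization is valid and $u(\cdot,0)$ has no other zero. For small $\varepsilon$, one more application of \eqref{rec} extends $y$ to $\Omega(a)\setminus\operatorname{int}B$, still with $y=O(\varepsilon)$. On this set
\begin{equation}\label{v}
v(t):=\Phi(t)-\frac1{1+t}=\frac{-ty(t)}{(1+t)(1+t+ty(t))}=O\Big(\frac{|\varepsilon|}{1+|t|}\Big).
\end{equation}

From now on $\varepsilon>0$ is small. By Rouch\'e's theorem, $g(\cdot,\varepsilon)$ has exactly two zeros in $B$. Since $g(-\eta,\varepsilon)<0<g(-\eta\pm b,\varepsilon)$, they are real, say $t_-<t_+$, and $g<0$ between them. On $B\setminus[t_-,t_+]$ take the branch of $\sqrt g$ that is close to $u(\cdot,0)$ on $\partial B$. The root $Y=u-\sqrt g$ of $h$ tends to zero uniformly on $\partial B$ as $\varepsilon\to0$. So it coincides with $y$ there and continues $y$ to $B\setminus[t_-,t_+]$. For small $b$ and $\varepsilon$ it is uniformly small, so $v$ continues as a bounded holomorphic function too.

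On the two sides of $(t_-,t_+)$ the boundary values of $Y$ are complex conjugate and non-real, and hence so are those of $v$. Shrinking the contour onto the slit gives
\[
f_2(x):=\frac1{2\pi i}\oint_{\partial B}e^{tx}v(t)\,dt=\int_{t_-}^{t_+}e^{sx}\nu(s)\,ds,
\]
where $\nu$ is real and has constant sign. To find that sign, note that $\dot y(t)=-h_\varepsilon(t,0,0)/K_1(t)$ on $\partial B$. By \eqref{v} and the residue theorem,
\[
f_2(0)=c\varepsilon+O(\varepsilon^2),\qquad
c=\frac{\eta}{(1-\eta)^2}\cdot\frac{-h_\varepsilon(-\eta,0,0)}{K_1'(-\eta)}>0 .
\]
Hence $\nu>0$, and
\begin{equation}\label{f2}
\tfrac12c\varepsilon\,e^{-(\eta+b)x}\le f_2(x)\le2c\varepsilon\,e^{-(\eta-b)x},\qquad x\ge0 .
\end{equation}

\medskip\noindent\emph{Step 5. Inversion and positivity.}
Let $\mathcal C$ be the boundary of $\Omega(a')$, oriented upwards. For $x>0$ put
\[
f_1(x)=\frac1{2\pi i}\int_{\mathcal C}e^{zx}v(z)\,dz,\qquad f(x)=e^{-x}+f_1(x)+f_2(x).
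\]
The function $f$ is real and continuous. On $\mathcal C$ we have $\re z\le-c_1|z|$ for some $c_1>0$. By \eqref{v}, Fubini's theorem and Cauchy's formula,
\[
\int_0^\infty e^{-tx}\big(f_1(x)+f_2(x)\big)\,dx
=\frac1{2\pi i}\Big(\int_{\mathcal C}+\oint_{\partial B}\Big)\frac{v(z)}{t-z}\,dz=v(t),\qquad t\ge0 .
\]
So $f$ has Laplace transform $\Phi$.

For $x\ge1$, \eqref{v} gives $|f_1(x)|\le C\varepsilon e^{-a'x}$. Since $a'>\eta+b$, it follows from \eqref{f2} that $f_1+f_2>0$ on $[x_0,\infty)$, for some $x_0\ge1$ independent of $\varepsilon$.

For $0<x\le x_0$, deform $\mathcal C\cup\partial B$ into the contour consisting of the arc $|z|=x_0/x$ in $\Omega(a')$ and the two parts of $\mathcal C$ outside this circle. By \eqref{v},
\[
|f_1(x)+f_2(x)|\le C\varepsilon\Big(e^{x_0}+\int_{x_0}^\infty e^{-c_1s}\frac{ds}s\Big).
\]
For small $\varepsilon$ this is less than $e^{-x_0}$. Therefore $f>0$ on $(0,\infty)$.

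As $\Phi(0)=1$, the function $f$ is a probability density. It is bounded and is $O(e^{-(\eta-b)x})$, so Cram\'er's condition holds. Its LT satisfies \eqref{id}, because $[0,\infty)\subset\Omega_0$. Finally, \eqref{loc} gives $\Phi(t)=1-t+(1+\varepsilon)t^2+O(t^3)$. So the mean is $1$ and the variance is $1+2\varepsilon$. \qed

\section{Concluding remarks}

The characterization by the exponentially modified Erlang identity extends to every convolution of two Erlang laws with different rates, with no moment or smoothness assumption. With three rates it can fail. The counterexamples arise near the ratio $w_0$ at which the linearization of the two-rate equation vanishes. For $m_2=1$ this is $w_0=1/2$. With two rates, the monotonicity of the LT excludes other solutions even at $w_0$, but one additional fast stage is enough to create them.

This matters if \eqref{id} is used to test exponentiality. A test that only measures departures from the identity cannot detect the alternatives of Theorem~\ref{t3}. For the coefficients of Theorems~\ref{t1} and~\ref{t2}(iii), the only non-exponential solution is $X=0$.

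We have not decided whether the characterization holds for all coefficients when $r\ge3$ and the multiplicities are all odd and not all equal to one. In that case Theorem~\ref{t2} gives it for almost all coefficients, under one moment condition. We also do not know whether the moment condition in Theorem~\ref{t2}(ii) can be dropped.

\end{document}
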